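\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\Dyes}{\mathcal{D}_{\mathrm{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathrm{no}}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\first}{top}

\begin{document}

\title{Average-Case Active Learning with Ambiguous Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected cost of identifying one of $n$ hypotheses when a
question can have several valid answers and nothing is assumed about which
one is returned. Logarithmic approximations are known when answers are
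unique, and also when the objective is worst-case cost. Guillory and Bilmes
(2009) asked whether the average-case guarantee extends to several valid
answers. We show that in this model the right ratio is $\sqrt n$. We give an
$O(\sqrt n)$ approximation for arbitrary costs and priors, and we prove that
no efficient learner achieves $n^{1/2-\epsilon}$ unless
$\NP\subseteq\Ppoly$, even with yes/no questions, unit costs and a uniform
prior. The difficulty disappears with experience. On every sequence of
targets, a simple self-adjusting greedy algorithm is within $O(\log n)$ of
the best query tree in hindsight, up to an additive term independent of the
length of the sequence. On $m$ uniformly random targets its ratio is
$O((1+\sqrt{n/m})\log n)$, and we show that this tradeoff is optimal up to
$n^{\epsilon}$.
\end{abstract}

\section{Motivation}

Consider a game of twenty questions in which the chosen object is a tomato
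and the question is ``Is it a vegetable?'' Either reply is honest. The
guesser knows which replies are acceptable for each object, but does not know
how the other player decides between them. Each question has a price, some
objects are more popular than others, and the guesser wants to pay little on
average whichever honest replies are given.

Many forms of interaction are ambiguous in this sense.
\begin{itemize}
\item \textbf{Requests for examples.} A learner shows an annotator a set of
points and asks for a positive one, or proposes a classifier and asks for a
point that it gets wrong. The annotator decides which point to return.
\item \textbf{Borderline labels.} A hypothesis may determine the labels of
points far from its decision boundary and permit either label near it.
\item \textbf{Incomplete tables.} In diagnosis, the outcome of some tests may
be unknown for some conditions. We would like a procedure whose expected cost
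is low however the missing entries are filled in.
\end{itemize}

When every question has one valid answer per object, Guillory and Bilmes
\cite{gb09} showed that a greedy algorithm approximates the optimal expected
cost within a logarithmic factor. When questions are ambiguous, Hanneke
\cite{hanneke} showed that a greedy algorithm approximates the optimal
worst-case cost within a logarithmic factor. Guillory and Bilmes left open the
extension of their analysis to ambiguous questions. They observed that the
obstacle is that one hypothesis now appears in many branches of the tree.

A small example shows why this matters. Take $n=k^2$ equally likely objects
and a \emph{core} $N$ consisting of $k-1$ of them. For each object $h$ we may
ask ``Is it $h$?'' There is one further question, whose answers are the
objects outside $N$. For $x\notin N$ the only valid answer is $x$, while for a
member of $N$ every answer is valid. All costs are 1. After this question the
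remaining objects are $N\cup\{x\}$, and they all have the same prior
probability. Asking about $x$ first gives average cost at most 3. Leaving $x$
for last gives average cost at least $\sqrt n-1$. The right choice depends on
which objects also survive in the branches that were \emph{not} taken. In this
example those branches are easy to inspect. We show that in general they can
be hidden from every efficient learner, although a learner that plays
repeatedly can discover them.

Our results are as follows.
\begin{itemize}
\item \textbf{One game.} There is a polynomial time $O(\sqrt n)$
approximation for all costs and priors (Theorem \ref{sqrtthm}). The exponent
$1/2$ is optimal unless $\NP\subseteq\Ppoly$ (Theorem \ref{hardthm}). Some
complexity assumption is needed, because an $\NP$ oracle brings the ratio down
to $O(\log n)$ (Theorem \ref{oraclethm}).
\item \textbf{Many games.} A deterministic polynomial time algorithm, which is
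given no prior, is $O(\log n)$-competitive with every query tree on every
sequence of targets. It is also competitive with trees that change over time
(Theorem \ref{onlinethm}).
\item \textbf{The transition.} For $m=n^{\beta}$ uniformly random targets with
$0\le\beta<1$, the best ratio achievable in polynomial time has exponent
exactly $(1-\beta)/2$, again unless $\NP\subseteq\Ppoly$ (Theorems
\ref{tradethm} and \ref{hardthm}).
\end{itemize}

\section{Preliminaries}

An instance consists of a set $H$ of $n\ge2$ objects, a positive prior $\pi$
on $H$, a finite set $Q$ of questions and a finite set $A$ of answers.
Question $q$ has a rational cost $c_q>0$ and assigns to each object a nonempty
set $q(h)\subseteq A$ of valid answers. We scale the costs so that
$\min_q c_q=1$. Except in Section \ref{approxsec}, the table of the sets $q(h)$
is given explicitly.

When the target is $h^*$, asking $q$ returns some element of $q(h^*)$. For
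$U\subseteq H$ let $U^{q,a}\triangleq\{h\in U: a\in q(h)\}$. The \emph{version
space} $V$ is initially $H$, and answer $a$ to question $q$ replaces it by
$V^{q,a}$. The game ends when $|V|=1$. We assume that any two objects have
disjoint answer sets for some question, since otherwise the answerer could
prevent the game from ending.

A deterministic strategy is a finite \emph{query tree} $T$. Each internal node
has a question, and it has a child for each answer that is valid for some
member of its version space. The leaves are the nodes whose version space is a
single object. An object can occupy many leaves, and we let $c_T(h)$ be the
largest total cost of a path from the root to a leaf $\{h\}$. Define
\[ C(T,\pi)\triangleq\sum_{h\in H}\pi(h)c_T(h),\qquad
C^*\triangleq\min_T C(T,\pi). \]
With unique answers this is the objective of \cite{gb09}, and replacing the
average by a maximum gives the objective of \cite{hanneke}. Note that
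$c_T(h)\ge1$. Repeating a question never helps, since the learner can reuse
the earlier answer, so we take optimal trees to have no repeats on any path.
The tree that keeps separating two surviving objects has
$c_T(h)<n\max_q c_q$ for all $h$.

Query trees can be exponentially large, so we do not require a learner to
write one down. A \emph{polynomial time learner} reads the instance and plays,
possibly using randomness, in time polynomial in the input length and the
number of games. Suppose it plays $m$ games with targets drawn independently
from $\pi$, keeping its memory between games. The answerer may use the current
target and the entire past. The learner has \emph{ratio $r$ over $m$ games} if
its expected total cost is at most $rmC^*$ against every such answerer. For a
deterministic learner and $m=1$, this says that its tree satisfies
$C(T,\pi)\le rC^*$.

All of our lower bounds on $c_T$ come from running $T$ against a fixed table
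of answers, as in \cite{hanneke,gb10}. The table need not be consistent with
any object.

\begin{lemma}\label{pathlma}
Fix a tree $T$ and a function $\alpha:Q\to A$. Follow the answers $\alpha$ from
the root until reaching a leaf or emptying the version space. For $x>0$, let
$P_x$ be the longest prefix of the resulting sequence of questions with total
cost at most $x$. Let $H_x$ be the set of objects consistent with $\alpha$ on
$P_x$. If $c_T(h)\le x$, then either $h\notin H_x$ or $H_x=\{h\}$.
\end{lemma}
\begin{proof}
Suppose $h\in H_x$. Then $P_x$ leads to a node with version space $H_x$. If
this node were internal, its question would raise the total cost above $x$.
Continuing with answers valid for $h$ would then show $c_T(h)>x$. So the node
is a leaf.
\end{proof}

For $U\subseteq V$, let $\Phi(U,V)\triangleq|U|(|V|-1)$. This counts the
ordered pairs $(h,g)$ with $h\in U$, $g\in V$ and $g\ne h$. An answer
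\emph{destroys} a pair if it is invalid for at least one of its members.
Question $q$ is guaranteed to destroy
\[ \Delta_q(U,V)\triangleq\Phi(U,V)-\max_{a\in A}\Phi(U^{q,a},V^{q,a}) \]
pairs. For $B>0$, we call $(U,V)$ \emph{$B$-stuck} if $\Phi(U,V)>0$ and
\[ \frac{\Delta_q(U,V)}{c_q}<\frac{\Phi(U,V)}{4B}\qquad\text{for every }q\in Q. \]
Being stuck is easy to check, and it certifies that most of $U$ is expensive
in every tree.

\begin{lemma}\label{stucklma}
If $(U,V)$ is $B$-stuck, then for every tree $T$,
\begin{enumerate}
\item[(a)] more than $3/4$ of the objects $h\in U$ have $c_T(h)>B$, and
\item[(b)] every $h\in U$ has $c_T(h)>4B/|U|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha(q)$ be an answer that destroys exactly $\Delta_q(U,V)$ pairs. For
any $x>0$, the answers to $P_x$ together destroy fewer than $x\Phi(U,V)/(4B)$
pairs. By Lemma \ref{pathlma}, they destroy all $|V|-1$ pairs $(h,g)$ of each
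$h\in U$ with $c_T(h)\le x$. Therefore
\[ |\{h\in U:c_T(h)\le x\}|<\frac{x}{4B}|U|. \]
Take $x=B$ for (a) and $x=c_T(h)$ for (b).
\end{proof}

We will use the usual harmonic bound for greedy covering. Suppose a
nonnegative integer potential starts at $\Phi_0$, and each step that takes it
from $\Phi>0$ to $\Phi'$ costs at most $b(\Phi-\Phi')/\Phi$. Then
\begin{equation}\label{harmonic}
\text{total cost}\le b\sum_{i=1}^{\Phi_0}\frac1i .
\end{equation}
We write $\Lambda\triangleq1+2\ln n$, which bounds this sum when $\Phi_0\le n^2$.

\section{Square Root Bound}

\begin{theorem}\label{sqrtthm}
For all costs and priors, Algorithm \ref{rankalg} runs in polynomial time and
its query tree has cost at most $96\lceil\sqrt n\,\rceil\,C^*$.
\end{theorem}

The proof treats two situations differently. If many surviving objects are
more probable than the target, then most of them are cheap in the optimal
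tree, and this lets us eliminate them quickly. If only a few are, we can
afford to eliminate them one at a time at the target's own cost. One lemma
covers both situations. Let
$\eta_q(U)\triangleq|U|-\max_a|U^{q,a}|$ be the number of members of $U$ that
$q$ is guaranteed to eliminate.

\begin{lemma}\label{ratelma}
For every tree $T$ and every $U\subseteq H$ with $|U|\ge2$,
\[ \max_q\frac{\eta_q(U)}{c_q}\ \ge\
\max\left\{\frac{1}{\min_{h\in U}c_T(h)},\
\frac{|U|^2}{2\sum_{h\in U}c_T(h)}\right\}. \]
\end{lemma}
\begin{proof}
Call the left side $\lambda$. Let $r=|U|$, and let $t_1\le\dots\le t_r$ be the
values of $c_T$ on $U$. Let $\alpha(q)$ be an answer that eliminates exactly
$\eta_q(U)$ members of $U$. The answers to $P_{t_i}$ eliminate at most
$\lambda t_i$ members of $U$. By Lemma \ref{pathlma}, they eliminate either the
$i$ cheapest members or all members but one. Hence
$\lambda t_i\ge\min(i,r-1)$. The case $i=1$ is the first bound. Summing over
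$i$ gives $\lambda\sum_i t_i\ge(r^2+r-2)/2\ge r^2/2$, which is the second.
\end{proof}

Fix an ordering of $H$ by decreasing $\pi$. Let $\first_r(V)$ be the first $r$
members of $V$, or all of $V$ if it has fewer. The \emph{rank} of an object is
its position within $V$. Let $k=\lceil\sqrt n\,\rceil$, and let $J\ge0$ be the
least integer with $k2^{J+1}\ge n$. A loop run \emph{with budget $b$} is
abandoned as soon as the selected question would raise the amount spent in that
loop above $b$. The version space $V$ is updated after every answer.

\begin{algorithm}[t]
\caption{Rank Reduction}
\label{rankalg}
\begin{algorithmic}[1]
\STATE $V\Leftarrow H$; halt as soon as $|V|=1$
\FOR{$\tau=1,2,4,\dots$}
\FOR{$j=J,J-1,\dots,0$}
\STATE $r\Leftarrow k2^j$
\STATE With budget $\tau/2^j$: while $|V|>r$, ask a $q$ maximizing
$\eta_q(\first_r(V))/c_q$
\ENDFOR
\STATE $U\Leftarrow\first_k(V)$
\STATE With budget $\tau$: while $|U\cap V|\ge2$, ask a $q$ maximizing
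$\eta_q(U\cap V)/c_q$
\STATE $g\Leftarrow$ the first member of $V$
\STATE With budget $\tau$: while $g\in V$, ask a $q$ maximizing
$\Delta_q(\{g\},V)/c_q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{stagelma}
Let $T$ be an optimal tree and let $h$ be the target. Algorithm \ref{rankalg}
halts no later than the first stage with
\[ \tau\ge\tau_h\triangleq\frac{4C^*}{k\pi(h)}+2k\,c_T(h). \]
\end{lemma}
\begin{proof}
Consider such a stage. For each loop we show that, if it were run without a
budget, it would reach its goal at a cost within the budget for all valid
answers. The loop is therefore not abandoned before reaching that goal.

The goal of line 5 is to bring the rank of $h$ from at most $2r$ to at most
$r$. The starting condition holds for $j=J$ by the choice of $J$, and for
smaller $j$ by induction. While the rank exceeds $r$, every member of
$\first_r(V)$ has probability at least $\pi(h)$. The values of $c_T$ on this
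set therefore sum to at most $C^*/\pi(h)$. By Lemma \ref{ratelma} the selected
question satisfies
\[ c_q\le\frac{2C^*}{\pi(h)r^2}\,\eta_q(\first_r(V)), \]
and it lowers the rank of $h$ by at least $\eta_q(\first_r(V))$. The rank falls
by less than $2r$ in total. The cost of reaching the goal is thus at most
$4C^*/(\pi(h)r)\le\tau/2^j$.

After the loop with $j=0$ we have $h\in\first_k(V)=U$. By Lemma \ref{ratelma},
each question in line 8 costs at most $c_T(h)$ per member of $U$ that it
eliminates. So we reach $U\cap V=\{h\}$ at cost at most $kc_T(h)\le\tau$. At
this point $h$ has rank 1, and so $g=h$.

By Lemma \ref{stucklma}(b), the pair $(\{h\},V)$ is never $(c_T(h)/4)$-stuck.
Each question in line 10 therefore satisfies
$c_q\le c_T(h)\Delta_q(\{h\},V)/(|V|-1)$. By \eqref{harmonic} we reach
$V=\{h\}$ at cost at most $c_T(h)\sum_{i<n}1/i\le2\sqrt n\,c_T(h)\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sqrtthm}]
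Stage $\tau$ costs at most $4\tau$, and the last stage has $\tau\le2\tau_h$.
Target $h$ therefore costs at most $16\tau_h$ for all valid answers. Averaging
and using $n\le k^2$,
\[ \sum_h\pi(h)\,16\tau_h=16\Big(\frac{4n}{k}+2k\Big)C^*\le96kC^*. \]
Every question asked eliminates an object. The number of stages is
$O(\log\tau_h)$, which is polynomial in the input length.
\end{proof}

\section{Repeated Game Bound}

We now let the learner play many games, and we no longer give it a prior.
Algorithm \ref{adjustalg} keeps a set $G_B$ for each \emph{level}
$B\in\{1,2,4,\dots\}$. This set is its current guess at the objects that can be
identified at cost $B$. When the greedy rule gets stuck, the surviving objects
are removed from the guess. An object is restored whenever it turns out to be
the target. Levels that have never been reached need not be stored.

\begin{algorithm}[t]
\caption{Self-Adjusting Greedy Algorithm}
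\label{adjustalg}
\begin{algorithmic}[1]
\STATE $G_B\Leftarrow H$ for every level $B$
\FOR{each game}
\STATE $V\Leftarrow H$
\FOR{$B=1,2,4,\dots$}
\WHILE{$\Phi(G_B\cap V,V)>0$ and $(G_B\cap V,V)$ is not $B$-stuck}
\STATE Ask a $q$ maximizing $\Delta_q(G_B\cap V,V)/c_q$ and update $V$
\ENDWHILE
\STATE If $|V|=1$, leave the loop over $B$
\STATE $G_B\Leftarrow G_B\setminus V$
\ENDFOR
\STATE Insert the identified target into every $G_B$ that lacks it
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{onlinethm}
For any targets $h_1,\dots,h_m$, any valid answers and any query trees
$T_1,\dots,T_m$, the total cost of Algorithm \ref{adjustalg} is at most
\[ 16\Lambda\Big(2\sum_{t=1}^m c_{T_t}(h_t)+D\Big),\qquad\text{where}\quad
D\triangleq\sum_{t=1}^m\sum_{h\in H}|c_{T_t}(h)-c_{T_{t-1}}(h)| \]
and $c_{T_0}\equiv0$. For a single tree $T$, we have $D=\sum_h c_T(h)$.
\end{theorem}

The trees may be chosen in hindsight. For a single tree, the additive term $D$
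is the cost of identifying each object once.

Say that a game \emph{passes} level $B$ if it executes line 9 at that level.

\begin{lemma}\label{passlma}
A game costs at most $4\Lambda\,(1+2\sum_{B\text{ passed}}B)$ and takes
polynomial time.
\end{lemma}
\begin{proof}
By Lemma \ref{stucklma}(a), no pair is $B$-stuck once $B\ge n\max_q c_q$. At
such a level $G_B$ remains equal to $H$, and the level is never passed. Every
question asked eliminates an object, so the game takes polynomial time. By
\eqref{harmonic}, the questions asked at level $B$ cost at most $4\Lambda B$.
Level $2B$ is entered only if level $B$ is passed.
\end{proof}

To count passes, we compare $G_B$ with a continuous indicator of being
expensive at level $B$:
\[ u_B^t(h)\triangleq\min\{1,\max\{0,\,2c_{T_t}(h)/B-1\}\}. \]
This equals 1 when $c_{T_t}(h)\ge B$. Moreover, $(B/2)u_B^t(h)$ is the length of
$[B/2,B]\cap[0,c_{T_t}(h)]$. The intervals $[B/2,B]$ tile $[1/2,\infty)$, so for
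$t\ge1$,
\begin{equation}\label{tile}
\sum_B B\,u_B^t(h)=2c_{T_t}(h)-1,\qquad
\sum_B B\,|u_B^t(h)-u_B^{t-1}(h)|\le2|c_{T_t}(h)-c_{T_{t-1}}(h)|.
\end{equation}

\begin{lemma}\label{potlma}
Let $I_B$ be the number of insertions into $G_B$ during the $m$ games, and let
$R_B$ be the number of objects removed from it, counted with multiplicity. Then
\[ I_B+\frac{R_B}{2}\le2\sum_{t=1}^m u_B^t(h_t)
+\sum_{t=1}^m\|u_B^t-u_B^{t-1}\|_1 . \]
\end{lemma}
\begin{proof}
During game $t$, write $u=u_B^t$ and consider the potential
\[ \Psi\triangleq\sum_{h\in G_B}u(h)+\sum_{h\notin G_B}(1-u(h))\ \ge\ 0. \]
Before the first game we have $u=u_B^0=0$ and $G_B=H$, so $\Psi=0$. The potential
changes in three ways.

At the start of game $t$, replacing $u_B^{t-1}$ by $u_B^t$ raises it by at most
$\|u_B^t-u_B^{t-1}\|_1$.

Suppose line 9 removes a nonempty set $U=G_B\cap V$. Since $|V|\ge2$, the while
loop ended because $(U,V)$ is $B$-stuck. By Lemma \ref{stucklma}(a), $u=1$ on
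more than $3/4$ of $U$. The change in $\Psi$ is therefore
$\sum_{h\in U}(1-2u(h))\le-|U|/2$.

Finally, inserting $h_t$ changes $\Psi$ by $2u(h_t)-1$. The sum of all changes
is nonnegative, which gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onlinethm}]
The target is always in $V$. If a game passes level $B$, its target is
therefore missing from $G_B$ after line 9 and is inserted in line 11. So at
most $I_B$ games pass level $B$. Multiplying Lemma \ref{potlma} by $B$, summing
over levels and using \eqref{tile},
\[ \sum_B B\,I_B\le4\sum_t c_{T_t}(h_t)-2m+2D. \]
By Lemma \ref{passlma} the total cost is at most $4\Lambda(m+2\sum_B B\,I_B)$,
and the theorem follows.
\end{proof}

For the uniform prior, Theorem \ref{onlinethm} gives ratio
$O((1+n/m)\log n)$. The same algorithm in fact does better when there are few
games. A large stuck set changes $G_B$ a great deal, so it cannot occur often.
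A small stuck set shows that the target is itself fairly expensive.

\begin{theorem}\label{tradethm}
For the uniform prior, arbitrary costs and every $m\ge1$, Algorithm
\ref{adjustalg} has ratio at most $100\Lambda(1+\sqrt{n/m})$ over $m$ games.
\end{theorem}
\begin{proof}
Let every $T_t$ be the same optimal tree $T$, so that $D=nC^*$. For $m\ge n$,
Theorem \ref{onlinethm} gives ratio $48\Lambda$. Assume $m<n$ and put
$k=\sqrt{n/m}$. Let $w_B=\sum_h u_B^1(h)$. By \eqref{tile} we have
$\sum_B Bw_B\le2nC^*$, and by Lemma \ref{potlma},
\[ \E[R_B]\le4mw_B/n+2w_B\le6w_B. \]
We bound the expected sum of $B$ over all pairs $(t,B)$ such that game $t$
passes level $B$.

\smallskip
\noindent\underline{\textbf{Case one:} $h_t\notin G_B$ when game $t$ begins.}
The target is independent of $G_B$ at that time, and $|H\setminus G_B|\le R_B$.
This case therefore has probability at most $6w_B/n$. Its total contribution is
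at most $12mC^*$.

In the remaining cases, $h_t$ belongs to the set $U$ removed in line 9, and
$(U,V)$ is $B$-stuck.

\smallskip
\noindent\underline{\textbf{Case two:} $|U|\ge k$.}
This happens at most $R_B/k$ times at level $B$. The contribution is at most
$12nC^*/k=12mkC^*$.

\smallskip
\noindent\underline{\textbf{Case three:} $|U|<k$.}
Lemma \ref{stucklma}(b) gives $B<kc_T(h_t)/4$. The levels below this value sum
to at most $kc_T(h_t)/2$, so the contribution is at most $mkC^*/2$.

\smallskip
By Lemma \ref{passlma} and $C^*\ge1$, the expected total cost is at most
$4\Lambda(m+24mC^*+25mkC^*)\le100\Lambda(1+k)mC^*$.
\end{proof}

Repetition helps because the answerer leads the learner to the stuck pairs. A
learner that could find them unaided would need no repetition.

\begin{theorem}\label{oraclethm}
For all costs and priors, a polynomial time learner with an $\NP$ oracle
achieves ratio $26\Lambda$ in a single game.
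\end{theorem}
\begin{proof}
We choose each $G_B$ with $B<n\max_q c_q$ by the local ratio method
\cite{localratio}, and we let $G_B=H$ at higher levels. Start with weights
$w=\pi$, and let $G_B$ denote the set of objects of positive weight. While there
is a $B$-stuck pair $(U,V)$ with $U\subseteq G_B$, find one with the oracle and
subtract $\min_{h\in U}w(h)$ from the weight of each member of $U$. This happens
at most $n$ times.

Let $T$ be optimal. The total weight subtracted is at least
$\pi(H\setminus G_B)$. By Lemma \ref{stucklma}(a), at least $3/4$ of it comes
from objects with $c_T(h)>B$. Hence
$\pi(H\setminus G_B)\le\frac43\pi(\{h:c_T(h)>B\})$.

Now play one game of Algorithm \ref{adjustalg} starting from these sets. A
target in $G_B$ cannot pass level $B$, since that would exhibit a $B$-stuck pair
with $U\subseteq G_B$. By Lemma \ref{passlma} the expected cost is at most
\[ 4\Lambda\Big(1+\frac83\sum_h\pi(h)\sum_{B<c_T(h)}B\Big)
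\le4\Lambda\Big(1+\frac{16}3C^*\Big)\le26\Lambda C^*. \qedhere \]
\end{proof}

\section{Matching Lower Bound}

\begin{theorem}\label{hardthm}
Assume $\NP\not\subseteq\Ppoly$, and fix $\beta\in[0,1)$ and $\epsilon>0$. No
polynomial time learner has ratio $n^{(1-\beta)/2-\epsilon}$ over
$m=\lfloor n^\beta\rfloor$ games on all sufficiently large instances. In
particular, none has ratio $n^{1/2-\epsilon}$ in a single game.

This holds even if $|A|=2$, all costs are 1, the prior is uniform, $|Q|$ is
polynomial in $n$, the learner is randomized and has polynomial advice, and the
answer is a fixed function of the target and the question.
\end{theorem}

It would not be enough to show that the number $C^*$ is hard to approximate. A
learner only follows the branch it is led down, and it could play well without
knowing its cost on other branches. We must arrange that the answers on one
branch reveal nothing useful about the others.

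The construction has three steps. We first encode a constant size version of
the core example, in which a branch exists only if a certain graph has a large
independent set. We then take a product of logarithmically many such blocks and
keep a random sample of its points as objects. Finally, we show that an
efficient learner cannot tell this instance from one in which all branches
exist. In that instance the table is independent of the core, and a counting
argument applies.

\subsection*{Two facts about independent sets}

Let $\iota(\Gamma)$ be the largest fraction of the vertices of a graph $\Gamma$
that form an independent set. For a constant $\delta\in(0,1/4)$, call $\Gamma$ a
\emph{yes-graph} if $\iota(\Gamma)\ge1/4$ and a \emph{no-graph} if
$\iota(\Gamma)\le\delta$. We use the following consequence of the 2-to-2 games
theorem. It is known with any constant below $1-1/\sqrt2$ in place of $1/4$.

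\begin{theorem}[\cite{kms17,dkkms,bks,kms18}]\label{kmsthm}
For every constant $\delta\in(0,1/4)$, it is $\NP$-hard to distinguish
yes-graphs from no-graphs.
\end{theorem}

A standard minimax argument, of the kind used in \cite{impagliazzo}, turns this
into a pair of indistinguishable distributions. We will not need to sample from
them efficiently.

\begin{lemma}\label{indistlma}
Assume $\NP\not\subseteq\Ppoly$, and fix $\delta$ and $d$. For infinitely many
$\nu$ there are distributions $\Dyes$ on yes-graphs and $\Dno$ on no-graphs, all
with vertex set $[\nu]$, such that every circuit $f$ of size at most $\nu^d$ has
\[ \Pr_{\Gamma\sim\Dyes}[f(\Gamma)=1]-\Pr_{\Gamma\sim\Dno}[f(\Gamma)=1]<\nu^{-d}. \]
\end{lemma}
\begin{proof}
Suppose not, and take any large $\nu$. Consider the zero-sum game in which one
player picks a circuit $f$ of size at most $\nu^d$, the other picks a yes-graph
$\Gamma$ and a no-graph $\Gamma'$, and the payoff is $f(\Gamma)-f(\Gamma')$. The
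expected payoff depends only on the marginals of $\Gamma$ and $\Gamma'$, so the
value of the game is at least $\nu^{-d}$. By the minimax theorem there is a
random circuit $f$ with $\E f(\Gamma)\ge\E f(\Gamma')+\nu^{-d}$ for every
yes-graph $\Gamma$ and every no-graph $\Gamma'$.

There are at most $2^{\nu^2}$ graphs. By Hoeffding's inequality and a union
bound, some list of $O(\nu^{2d+2})$ circuits has an average within $\nu^{-d}/3$
of $\E f(\Gamma)$ on every graph. Comparing this average with a fixed threshold
separates yes-graphs from no-graphs by a circuit of polynomial size. Theorem
\ref{kmsthm} then gives $\NP\subseteq\Ppoly$.
\end{proof}

In the tensor product $\Gamma\times\Gamma'$, vertices $(a,b)$ and $(a',b')$ are
adjacent if $a\sim a'$ in $\Gamma$ and $b\sim b'$ in $\Gamma'$. The partition in
the next proof is due to Zhu \cite{zhu}.

\begin{lemma}\label{tensorlma}
$\iota(\Gamma\times\Gamma')\le\iota(\Gamma)+\iota(\Gamma')$.
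\end{lemma}
\begin{proof}
Let $I$ be independent in the product. Let $I_1$ consist of those $(a,b)\in I$
for which no neighbor $a'$ of $a$ has $(a',b)\in I$, and let $I_2=I\setminus I_1$.
For each $b$ the set $\{a:(a,b)\in I_1\}$ is independent, so $I_1$ has density
at most $\iota(\Gamma)$. Suppose $(a,b),(a,b')\in I_2$ with $b\sim b'$. Some
$a'\sim a$ has $(a',b)\in I$, and this vertex is adjacent to $(a,b')$, a
contradiction. So for each $a$ the set $\{b:(a,b)\in I_2\}$ is independent, and
$I_2$ has density at most $\iota(\Gamma')$.
\end{proof}

\subsection*{One block}

Fix a constant integer $\rho>216$. Let $X=[\rho^2]$, and let $\cS$ be the family
of all $\rho$-element subsets of $X$. Put $s=|\cS|$ and $\delta=1/(s\rho^4)$.
These are all constants. The set of \emph{points} is
\[ Y\triangleq X\times[\nu]^{\cS}, \]
so a point is a pair $(x,v)$ in which $v$ lists one vertex $v_S$ for each
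$S\in\cS$. A \emph{block} is a family of graphs $(\Gamma_S)_{S\in\cS}$ on
$[\nu]$. Two points $(x,v)$ and $(x',v')$ \emph{conflict} if $x\ne x'$ and
\[ v_S\sim v'_S\text{ in }\Gamma_S\qquad
\text{for every }S\in\cS\text{ containing both }x\text{ and }x'. \]
If $K$ is an independent set of $\Gamma_S$, it is immediate that
\[ W(S,K)\triangleq\{(x,v):x\in S,\ v_S\in K\} \]
contains no conflicting pair. These sets will be the branches used by the
answerer.

A \emph{core} is a set $N\subseteq X$ of size $\rho-1$. We call $S\in\cS$
\emph{live} if $N\subseteq S$. The \emph{weight} $w(y)$ of a point $y=(x,v)$ is
$1/\rho$ if $x\in N$ and 1 otherwise. For a uniformly random point,
\begin{equation}\label{invweight}
\E[1/w(y)]\le1+\rho\cdot\frac{\rho-1}{\rho^2}\le2 .
\end{equation}

\begin{lemma}\label{blocklma}
Suppose $\Gamma_S$ is a no-graph for every $S$ that is not live. If
$W\subseteq Y$ is conflict-free and $y$ is a uniformly random point, then
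$\E[w(y)\mathbf 1_W(y)]\le3/\rho^2$.
\end{lemma}
\begin{proof}
Let $W_x=\{v:(x,v)\in W\}$, and let $\mu$ be the uniform measure on
$[\nu]^{\cS}$. Take distinct $x,x'\notin N$, and let $\cS'$ be the nonempty
family of sets in $\cS$ that contain both. A live set has only one element
outside $N$, so $\Gamma_S$ is a no-graph for all $S\in\cS'$.

If $v,v'\in W_x\cap W_{x'}$, then $(x,v)$ and $(x',v')$ do not conflict. Hence,
after fixing the coordinates outside $\cS'$, the set $W_x\cap W_{x'}$ becomes an
independent set in the tensor product of the graphs $\Gamma_S$, $S\in\cS'$.
Applying Lemma \ref{tensorlma} repeatedly gives
$\mu(W_x\cap W_{x'})\le s\delta=\rho^{-4}$. By the Bonferroni inequality,
\[ \sum_{x\notin N}\mu(W_x)\le1+\sum_{\{x,x'\}\subseteq X\setminus N}
\mu(W_x\cap W_{x'})\le2, \]
where the second sum is over pairs of distinct elements. The core contributes
$\sum_{x\in N}\mu(W_x)/\rho\le1$. Dividing the total by $|X|=\rho^2$ gives the
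lemma.
\end{proof}

\subsection*{The instance}

Let $L$ be the least integer with $2^L\ge|Y|^2$, and let $n_0=\rho^{2L}$. Since
$|Y|=\rho^2\nu^s$, we have $L=\Theta(\log\nu)$, and $n_0$ is polynomial in $\nu$.
Given distributions $\Dyes$ and $\Dno$, we draw a random instance as follows.
\begin{itemize}
\item \textbf{Blocks.} For each $\ell\in[L]$, independently choose a uniformly
random core $N_\ell$. Then choose the graphs $\Gamma_{\ell,S}$ independently,
from $\Dyes$ if $S$ is live for $N_\ell$ and from $\Dno$ otherwise.
\item \textbf{Objects.} There are $n_0$ objects. Each object $h$ receives an
independent uniformly random label $z(h)=(z_1(h),\dots,z_L(h))\in Y^L$.
\item \textbf{Pair questions.} Fix an order on $Y$. There is a question
$(\ell,y,y')$ for every $\ell\in[L]$ and all points $y<y'$. If $y$ and $y'$
conflict in block $\ell$, then answer 0 is valid for $h$ unless $z_\ell(h)=y$,
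and answer 1 is valid for $h$ unless $z_\ell(h)=y'$. If they do not conflict,
both answers are valid for all objects.
\item \textbf{Guesses.} For every object $h$ there is the unambiguous question
``Is it $h$?''
\end{itemize}
All costs are 1 and the prior is uniform. Every answer set is nonempty, and the
guesses separate any two objects. The list of questions does not depend on the
random choices. It contains at most $L|Y|^2\le4^L$ pair questions.

We first show that a strategy which knows the cores is cheap.

\begin{lemma}\label{optlma}
The random instance has $\E[C^*]\le4\cdot6^L$.
\end{lemma}
\begin{proof}
Fix the cores and the graphs. Let $w_\ell$ be the weight function of block
$\ell$, and put $w(h)=\prod_\ell w_\ell(z_\ell(h))\in(0,1]$. Consider the
strategy $T$ that asks all pair questions and then guesses the surviving objects
in order of decreasing weight, stopping when the game ends.

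The answer to a conflicting pair excludes one of its two points. So whatever the
answers are, the set $W_\ell$ of points not excluded in block $\ell$ is
conflict-free. The survivors are the objects with labels in
$W=W_1\times\dots\times W_L$. For an object $h$, define
\[ F_h(W)\triangleq\sum_{g\ne h}w(g)\mathbf 1_W(z(g)),\qquad
F_h\triangleq\max_W F_h(W), \]
where the maximum is over all products of conflict-free sets. At most $F_h/w(h)$
objects are guessed before $h$, so
\[ c_T(h)\le4^L+1+F_h/w(h). \]

For fixed $W$, the quantity $F_h(W)$ is a sum of independent variables in
$[0,1]$. By Lemma \ref{blocklma} its mean is at most $n_0(3/\rho^2)^L=3^L$.
Using $e^x\le1+(e-1)x$ on $[0,1]$, we get $\E\,e^{F_h(W)}\le e^{(e-1)3^L}$. There
are at most $2^{L|Y|}$ choices of $W$, and $L|Y|\le L2^{L/2}\le3^L$. By Jensen's
inequality,
\[ \E[F_h]\le\ln\sum_W\E\,e^{F_h(W)}\le(\ln2+e-1)\,3^L\le3\cdot3^L. \]
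The variable $F_h$ is independent of $z(h)$, and $\E[1/w(h)]\le2^L$ by
\eqref{invweight}. Hence $\E[c_T(h)]\le4^L+1+3\cdot6^L\le4\cdot6^L$ for every
$h$.
\end{proof}

We now define the answerer. For each yes-graph $\Gamma$, fix an independent set
$K(\Gamma)$ with at least $\nu/4$ vertices. Consider an object $h$ with
$z_\ell(h)=(x_\ell,v_\ell)$, and put $S_\ell=N_\ell\cup\{x_\ell\}$. Call $h$
\emph{concealed} if for every $\ell$,
\[ x_\ell\notin N_\ell\qquad\text{and}\qquad
z_\ell(h)\in W\big(S_\ell,K(\Gamma_{\ell,S_\ell})\big). \]
For a concealed target, the answer to $(\ell,y,y')$ is 1 if $y$ lies in
$W(S_\ell,K(\Gamma_{\ell,S_\ell}))$, and 0 otherwise. This set is conflict-free,
so the answer never excludes one of its points and is valid for $h$. For any
other target, the answer is 1 if $y=z_\ell(h)$ and 0 otherwise, which is also
valid. Guesses are answered truthfully. Labels are independent of the blocks, so
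a uniformly random target is concealed with probability at least
\begin{equation}\label{concealed}
\Big(\Big(1-\frac{\rho-1}{\rho^2}\Big)\frac14\Big)^L\ge6^{-L}.
\end{equation}

Let $M=\lfloor(\rho/6)^L/4\rfloor$. A \emph{player} is a circuit that takes the
table of the instance and a list of fewer than $M$ questions with their answers,
and returns the next question. The player \emph{finds} the target if one of its
first $M$ questions is the correct guess.

\begin{lemma}\label{hidelma}
Assume $\NP\not\subseteq\Ppoly$ and fix $d_0$. For infinitely many $\nu$, the
distributions $\Dyes$ and $\Dno$ can be chosen so that every player of size at
most $\nu^{d_0}$ fails to find the target with probability at least $6^{-L}/2$.
The probability is over the instance and a uniformly random target.
\end{lemma}
\begin{proof}
Take the distributions from Lemma \ref{indistlma}, with a constant $d$ that is
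sufficiently large in terms of $\rho$ and $d_0$. Let $\mathcal E$ be the event
that the target is concealed and is found. By \eqref{concealed}, it suffices to
prove $\Pr[\mathcal E]\le6^{-L}/2$. We compare the real experiment with an
\emph{ideal} one in which every $\Gamma_{\ell,S}$ is drawn from $\Dyes$. The
cores, the labels, the target and the answerer are defined as before.

\smallskip
\noindent\underline{\textbf{Step one:} $\Pr[\mathcal E]\le6^{-L}/4$ in the ideal
experiment.}

Fix the graphs and the labels. In the ideal experiment, the cores and the target
are still uniform and independent after this conditioning. For
$\mathbf S=(S_1,\dots,S_L)\in\cS^L$, run the player for $M$ steps, answering pair
questions from the sets $W(S_\ell,K(\Gamma_{\ell,S_\ell}))$ as above and answering
every guess with no. Let $\mathcal L(\mathbf S)$ be the set of objects guessed in
this run. It has at most $M$ elements and does not depend on the cores or the
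target.

Suppose $\mathcal E$ occurs with target $h$, and let $\mathbf S$ be given by
$S_\ell=N_\ell\cup\{x_\ell\}$. The actual run agrees with the run just described
until $h$ is guessed, so $h\in\mathcal L(\mathbf S)$. Also, $\mathbf S$ and $h$
determine the cores, since $N_\ell=S_\ell\setminus\{x_\ell\}$. Thus at most
$s^LM$ of the equally likely choices of cores and target lie in $\mathcal E$. As
$s=\binom{\rho^2}{\rho}\le\rho\binom{\rho^2}{\rho-1}$,
\[ \Pr[\mathcal E]\le\frac{s^LM}{\binom{\rho^2}{\rho-1}^{L}n_0}
\le\frac{M}{\rho^L}\le\frac{6^{-L}}4 . \]

\noindent\underline{\textbf{Step two:} the real probability exceeds the ideal one
by at most $6^{-L}/4$.}

Suppose otherwise. Move from the real experiment to the ideal one by switching
the $Ls$ graphs to the distribution $\Dyes$ one at a time. Some switch, say at
position $(\ell,S)$, lowers $\Pr[\mathcal E]$ by more than
$\gamma\triangleq6^{-L}/(4Ls)$. The cores, the labels, the target and all the
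other graphs have the same joint distribution before and after this switch. By
averaging, we can fix them so that the drop is still more than $\gamma$.

The set $S$ is not live for the fixed core $N_\ell$, because otherwise the switch
would change nothing. Whether the target is concealed, and the answer to every
question, depend on the graphs only at live positions. They are therefore
already fixed and can be written into a circuit. This circuit takes
$\Gamma_{\ell,S}$ as input, builds the table of the instance, runs the player for
$M$ steps against the stored answers, and outputs 1 if $\mathcal E$ fails. It
outputs 1 with probability more than $\gamma$ higher under $\Dyes$ than under
$\Dno$. Both its size and $1/\gamma$ are bounded by a polynomial in $\nu$ that
depends only on $\rho$ and $d_0$. For large $d$ this contradicts Lemma
\ref{indistlma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hardthm}]
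We may assume $\epsilon<1/2$. Choose $\rho$ so that $\ln216/\ln\rho\le\epsilon$.
Let $\kappa=\lceil(2n_0^\beta)^{1/(1-\beta)}\rceil$, and take the disjoint union
of $\kappa$ independent copies of the random instance. It has $n=\kappa n_0$
objects, and
\[ n_0=\Theta(n^{1-\beta}),\qquad m\le n^\beta\le\kappa/2 . \]
For objects outside a copy, both answers to that copy's pair questions are valid,
and the answerer says 0. Guesses remain unambiguous. We also add
$\lceil\log_2\kappa\rceil=O(L)$ unambiguous yes/no questions that reveal the copy
containing the target. By Lemma \ref{optlma}, the union has $\E[C^*]\le5\cdot6^L$
for large $\nu$.

Consider any polynomial time learner and any game $t\le m$. With probability at
least $1/2$, the target of game $t$ lies in a copy that contains no earlier
target. Condition on this event. Fix the index of this fresh copy, all the other
copies, the earlier targets and the learner's coins. The fresh copy and the
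target within it still have their original distribution. The answers to all
possible questions in earlier games are now fixed. So are the answers in game $t$
to questions that do not belong to the fresh copy.

We can therefore build a player for the fresh copy. It stores the fixed data and
the learner's advice, simulates the learner for its polynomial time bound, and
forwards the questions of game $t$ that belong to the fresh copy. When the
learner finishes, the player guesses the identified object. Its size is at most
$\nu^{d_0}$, where $d_0$ depends only on the learner, $\rho$ and $\beta$. It finds
the target whenever the learner asks fewer than $M$ questions in game $t$.

Choose $\nu$ and the distributions by Lemma \ref{hidelma} for this $d_0$. The
expected cost of each game, averaged over the instance, is then at least
$M6^{-L}/4$. If the learner has ratio $r$ on every instance with $n$ objects,
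averaging gives $r\,\E[C^*]\ge M6^{-L}/4$. For large $\nu$ we have
$M\ge(\rho/6)^L/8$, and so
\[ r\ge\frac1{160}\Big(\frac{\rho}{216}\Big)^L
\ge\frac1{160}\,n_0^{(1-\epsilon)/2}
=\Omega\big(n^{(1-\beta)/2-\epsilon/2}\big). \]
This exceeds $n^{(1-\beta)/2-\epsilon}$ for infinitely many $n$.
\end{proof}

If $\NP\subseteq\Ppoly$, the oracle in Theorem \ref{oraclethm} can be replaced by
advice. For learners with advice, our assumption is therefore necessary as well
as sufficient.

\begin{corollary}
For polynomial time learners with polynomial advice playing a single game, the
following are equivalent: ratio $O(n^{1/2-\epsilon})$ is achievable for some
$\epsilon>0$; ratio $O(\log n)$ is achievable; $\NP\subseteq\Ppoly$.
\end{corollary}

\section{$\epsilon$-Approximate Algorithm}\label{approxsec}

Requests for examples come in exponentially large families, so the maximization
in Algorithm \ref{adjustalg} may itself be hard. As in \cite{gb09}, an
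approximate maximizer suffices. Suppose that, for some $\epsilon\in[0,1)$, we can
find a question whose ratio $\Delta_q(U,V)/c_q$ is at least $1-\epsilon$ times
the maximum. The \emph{$\epsilon$-approximate} algorithm asks this question if
its ratio is at least $(1-\epsilon)\Phi(U,V)/(4B)$, where $U=G_B\cap V$.
Otherwise it leaves the while loop.

\begin{theorem}\label{approxthm}
Theorems \ref{onlinethm} and \ref{tradethm} hold for the $\epsilon$-approximate
algorithm with $\Lambda$ replaced by $\Lambda/(1-\epsilon)$.
\end{theorem}
\begin{proof}
If the question is rejected, the maximum ratio is below $\Phi(U,V)/(4B)$, so
$(U,V)$ is $B$-stuck. Lemma \ref{potlma} and the bounds on passes are therefore
unchanged. By \eqref{harmonic}, level $B$ now costs at most
$4\Lambda B/(1-\epsilon)$, which scales Lemma \ref{passlma} by the stated factor.
\end{proof}

We apply this to the queries that prompted the question in \cite{gb09}. Let $H$
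be an explicit list of distinct binary labelings of a finite pool. For each
nonempty subset $Z$ of the pool, the question $q_Z$ asks for a positive point of
$Z$. Any such point is a valid answer, and the answer is ``none'' if there is no
such point. Its cost is $c_0+\sum_{x\in Z}c_x$, where $c_0\ge0$ is an overhead
and $c_x>0$ is the cost of inspecting $x$.

\begin{corollary}
For these questions, the bounds of Theorems \ref{onlinethm} and \ref{tradethm}
can be achieved within a constant factor in time polynomial in $m$ and the size
of the list of labelings and point costs. The comparison is with trees that may
use every $q_Z$.
\end{corollary}
\begin{proof}
Fix $U$ and $V$. Let $d(x)$ be the number of pairs in which some member labels
$x$ negative. Let $f(Z)$ be the number of pairs in which some member labels some
point of $Z$ positive. Then $f$ is a coverage function, and
\[ \Delta_{q_Z}(U,V)=\min\Big\{f(Z),\ \min_{x\in Z}d(x)\Big\}. \]
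Try each threshold $\theta$ among the values $d(x)$, and each budget
$b=2^i\min_x c_x$ with $i\ge0$ and $b\le2\sum_x c_x$. Maximize $f$ over subsets of
$\{x:d(x)\ge\theta\}$ whose total inspection cost is at most $b$. This is budgeted
maximum coverage, which can be approximated within $1-1/e$ in polynomial time
\cite{kmn}. Among the nonempty sets found, return the one with the best ratio.

Let $Z^*$ have the optimal ratio. One trial has $\theta=\min_{x\in Z^*}d(x)$ and
a budget between one and two times the inspection cost of $Z^*$. The set it finds
is guaranteed to destroy at least $(1-1/e)\Delta_{q_{Z^*}}(U,V)$ pairs, at no
more than twice the cost. So Theorem \ref{approxthm} applies with
$1-\epsilon=(1-1/e)/2$.
\end{proof}

\section{Related Work}

\begin{table}[t]
\begin{center}
\begin{small}
\begin{tabular}{|l|lll|}
\hline
& Answer given & Objective & Result\\
\hline
Guillory and Bilmes \cite{gb09} & Unique & Average & $O(\log(1/\min_h\pi(h)))$\\
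Gupta et al.\ \cite{gnr} & Unique & Average & $O(\log n)$\\
Zhuo and Nagarajan \cite{zn} & Unique & Average & $8\ln n$\\
Hanneke \cite{hanneke} & Any valid & Worst case & $O(\log n)$\\
Jia et al.\ \cite{jia} & Independent random & Average & $O(\log n+\min\{r,c\})$\\
This paper & Any valid & Average & $O(\sqrt n)$; $n^{1/2-\epsilon}$ is hard\\
This paper & Any valid & $m$ uniform targets & $O((1+\sqrt{n/m})\log n)$\\
This paper & Any valid & Any sequence & $O(\log n)$-competitive\\
\hline
\end{tabular}
\end{small}
\end{center}
\caption{Guarantees for identifying one of $n$ objects. The parameters $r$ and
$c$ bound the number of ambiguous entries in a row and in a column of the table
of answers.}
\label{prevwork}
\end{table}

Table \ref{prevwork} compares our results with the closest earlier ones. For
unique answers, logarithmic bounds on greedy algorithms were proved in
\cite{kosaraju,dasgupta,adler,chakaravarthy,gb09}. Gupta, Nagarajan and Ravi
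\cite{gnr} removed the dependence on both the costs and the prior, answering
another question of \cite{gb09}; see also \cite{cicalese,zn}. This matches the
$\Omega(\log n)$ hardness of Chakaravarthy et al.\ \cite{chakaravarthy}. Counting
unresolved pairs, as we do with $\Phi$, is a recurring idea in this literature.

Our model of ambiguous questions is that of Hanneke \cite{hanneke}, which
Guillory and Bilmes later extended to interactive submodular set cover
\cite{gb10}. Both papers bound worst-case cost. The inner loop of Algorithm
\ref{adjustalg} is a worst-case greedy rule of their kind. Our additions are the
sets $G_B$, the rule for updating them, and the use of a failed greedy step as
evidence about individual objects. For average cost, the worst-case theorem
implies a ratio of $O(\log n/\min_h\pi(h))$, which is $O(n\log n)$ for a uniform
prior. We know of no earlier sublinear ratio or superlogarithmic hardness for
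this problem. Golovin and Krause \cite{gk} prove polynomial hardness for a
different average-case covering problem with exponentially many realizations.
Our instances list all their hypotheses explicitly.

Another line of work assumes that answers follow a known distribution. This is
the approach briefly considered in \cite{gb09}, and it is developed in
\cite{gkr,jia}. The benchmark there is the best strategy for that distribution,
which can be much cheaper than $C^*$. That problem is different from ours, and
our lower bound does not apply to it. For equivalence queries, restricting the
choice of counterexample is known to reduce the number of queries needed
\cite{angluin,braverman}. Balcan and Hanneke \cite{balcan} study the query
complexity of requests for an example with a given label.

Theorem \ref{onlinethm} is in the spirit of the static optimality theorem for
splay trees \cite{splay}. Guillory and Bilmes \cite{gb11} study repeated active
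learning in which the learner commits to an ordering of the questions in each
round and competes with the best ordering. We compete with adaptive trees. When
answers are unique, the reduction of Kakade, Kalai and Ligett \cite{kkl} converts
an offline approximation into an online algorithm with the same ratio and
sublinear regret. With ambiguous questions, Theorem \ref{hardthm} shows that there
is no efficient logarithmic approximation to convert.

\section{Implications}

For active learning, the results show that the logarithmic average-case
guarantees depend on knowing how the annotator will answer. If only the set of
valid answers is known, then unless $\NP\subseteq\Ppoly$, no efficiently
computable splitting rule or reweighting of the prior restores them. The same
conclusion applies to diagnosis from a yes/no table with missing entries, since
$C(T,\pi)$ is the expected cost of $T$ under the least favorable completion of the
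table.

A system that handles many cases is in a better position. Algorithm
\ref{adjustalg} needs no prior and no model of the annotator, and it stores one
bit per object per level. Under a uniform prior it is within $O(\log n)$ of $C^*$
over its first $n$ cases. By Theorem \ref{hardthm}, no efficient algorithm
achieves this over $n^{0.99}$ cases. For the same reason, the additive term in
Theorem \ref{onlinethm} cannot be reduced by a factor $n^{\epsilon}$.

The earlier cases may also be simulated. Suppose we can sample a target from
$\pi$ together with an annotator's valid answers, with arbitrary correlations
among those answers. Let $m=\lceil n\sum_q c_q\rceil$, so that $D\le m$ for an
optimal tree. Train Algorithm \ref{adjustalg} on a number of independent samples
chosen uniformly from $\{0,\dots,m-1\}$. By Theorem \ref{onlinethm}, its expected
cost on a fresh sample is at most $16\Lambda(2C^*+1)\le48\Lambda C^*$. For
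polynomially bounded costs, this training takes polynomial time.

\section{Open Problems}

Our upper and lower bounds for one game differ by a factor $n^{\epsilon}$. Is a
ratio of $o(\sqrt n)$ achievable? The reduction also relies on nonuniformity,
since it stores independent sets that it cannot compute. We do not know whether
polynomial hardness for uniform learners follows from
$\NP\not\subseteq\mathsf{BPP}$. The hard instances use specially designed
questions, and it would be useful to know whether a single game is easier for
natural families such as requests for positive examples.

Theorem \ref{tradethm} is stated for the uniform prior. For a general prior, rare
objects with large costs can dominate $C^*$ while almost never appearing, so the
right tradeoff must depend on more than $n/m$. Determining it is open. Finally,
the update in Algorithm \ref{adjustalg} uses the identity of the target at the end
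of each game. It is unclear whether a similar method works when the learner may
stop at an approximately correct hypothesis, or when no hypothesis is consistent
with all the answers.

\end{document}
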